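\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bg}{{\boldsymbol\gamma}}
\renewcommand{\hat}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks

\begin{document}

\title[The limits of distribution-based route selection]{Averaged travel times and the limits of\\ distribution-based route selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A risk-averse driver ranks routes by the distribution of her own travel time, whereas traffic data often consist of averages over many vehicles. In the framework of Kamphuis, Mandjes and Serra, each edge of a fixed road network is cut into $r$ pieces, and for each piece the average of $n$ travel times is recorded. They estimate means and variances from these data. This paper determines how much more any method can learn.

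We take the times on the pieces to be independent and bounded, with smoothly varying means of order $1/r$ and a variance that is constant along each edge. Their laws are otherwise arbitrary. As $n,r\to\infty$, the travel time distribution can be estimated uniformly consistently if and only if $n=o(r)$. When $n/r\to\infty$, the averages are worth at most five cumulants: for every continuous selection criterion, the minimax regret is asymptotically at least that of a planner who knows only the first five cumulants of each edge, with equality if $n=o(r^{4/3})$. This number drops to four, three, two and one as $n$ passes the orders $r^{4/3}$, $r^{3/2}$, $r^2$ and $r^3$. We also find the order of the minimax regret for all smooth, strictly increasing disutility functions that satisfy a growth condition. Unless the function is a polynomial of degree at most five, the order is $\min\{1,n^{-1/2}+n/r\}$.
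\end{abstract}

\maketitle

\section{Introduction}

Two routes with the same mean travel time need not be equally attractive. A driver who has a flight to catch cares about the chance of a long delay, and a standard way to express this is to minimize the expectation of a nonlinear function of the travel time \cite{LOUI}. To act on such a preference she needs information about the travel time distribution of a single vehicle. The available data, however, have often been averaged over many vehicles.

Kamphuis, Mandjes and Serra \cite{KMS} propose a framework for route selection from data of this kind. Every road is divided into short pieces, and one average is recorded per piece. Along a road the means vary smoothly and the variance is constant. No particular law is imposed on the individual travel times; the averages are treated as Gaussian on the strength of the central limit theorem. The main theorem of \cite{KMS} concerns consistent estimation of the means and the variances. The stated aim is wider, namely to support route selection based on general features of the travel time distribution.

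The contribution of this paper is to determine how far one can get beyond the mean and the variance with these data. We consider a fixed network with $r$ pieces per edge and $n$ vehicles per average. The times on the pieces are independent and bounded, and they are scaled so that a whole edge takes a time of order one. For any continuous criterion, the smallest achievable worst-case regret converges, as $n,r\to\infty$, to that of a planner who is told the first $k$ cumulants of each edge and nothing else. The value of $k$ is given below, where $a\ll b$ means $a/b\to0$.
\[
\begin{array}{c|c}
\text{regime}&\text{number of cumulants}\\ \hline
n\ll r&\text{all}\\
r\ll n\ll r^{4/3}&5\\
r^{4/3}\ll n\ll r^{3/2}&4\\
r^{3/2}\ll n\ll r^{2}&3\\
r^{2}\ll n\ll r^{3}&2\\
r^3\ll n&1
\end{array}
\]
The main finding is the step between the first two rows. All cumulants of order six and higher are lost together, as soon as the vehicles far outnumber the pieces.

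Minimax lower bounds for a smooth mean on a graph were obtained in \cite{KZ}, and error bounds for Laplacian smoothing in shortest-path problems were recently given in \cite{MPW}. These results concern means. Recovering a distribution from sums has been studied for identically distributed observations. Sums with a fixed number of terms are treated in \cite{MEIS,DK1}. Closer to our scaling is decompounding \cite{BG}, in which one observes increments of a compound Poisson process over intervals of length $\Delta$. Our ratio $n/r$ plays the role of $\Delta$. Decompounding is consistent for fixed $\Delta$, and even when $\Delta$ grows like a small multiple of the logarithm of the sample size \cite{DK2,COCA}. The closest lower bound that we know is due to Duval \cite{DUV}. She showed that when $\Delta$ grows polynomially, processes with sufficiently many matching moments cannot be told apart. Our thresholds $r^{4/3}$, $r^{3/2}$ and $r^2$ rest on a quantitative form of her idea. The threshold $r^3$ comes from the known device of disguising noise as a random mean function \cite{WBCL}.

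Neither mechanism explains the barrier at five. With identically distributed pieces, any fixed number of cumulants can be estimated if $n/r$ is a small enough power of $r$. The assumptions of \cite{KMS}, however, allow the higher cumulants to differ from piece to piece, so that they are incidental parameters in the sense of \cite{NS}. By the law of total cumulance \cite{BRIL}, variation in the third cumulant adds to the sixth cumulant of the pooled data. That identity concerns a single statistic, and a lower bound has to control the entire law of the data. Our main construction does so. It gives several ways of drawing a road at random that lead to different travel time distributions, but to averages with \emph{exactly} the same joint law. It is derived from a linear partial differential equation satisfied by convolution powers. The argument yields a general rule: if the mean is smooth and the cumulants of orders $2,\dots,d$ are constant along each edge, then the barrier lies at $2d+1$.

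Section~\ref{sec:model} describes the model. Section~\ref{sec:inference} gives the estimators behind our upper bounds. Section~\ref{sec:lower} presents the constructions behind the lower bounds, and ends with the two main theorems. Examples follow in Section~\ref{sec:examples} and a discussion in Section~\ref{sec:disc}. The proofs are in the two appendices.

\section{Network, observations, criteria}\label{sec:model}

This section fixes the model and the decision problem. We write $\kappa_l(P)$ for the $l$-th cumulant of a law $P$, and $*$ for convolution. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, on $r$, or on the unknown laws.

\subsection{The traffic network}

Let $G$ be a finite graph with edge set $E$ and $q=|E|$; parallel edges are allowed. Let $\Psi$ be the set of simple paths, called \emph{routes}, between two given vertices. We assume $|\Psi|\ge2$.

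Each edge $e$ consists of $r$ sub-edges. The time needed to traverse the $j$-th of them has a law $P_{e,j}$ on $[0,1]$. Fix $M,C_0>0$ and an integer $d\ge1$. An array $(P_1,\dots,P_r)$ of laws on $[0,1]$ is \emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(A1)] The numbers $m_j:=r\kappa_1(P_j)$ satisfy $m_j\le M$ and $r\sum_{j=1}^{r-1}(m_{j+1}-m_j)^2\le C_0^2$.
\item[(A2)] For $2\le l\le d$, the cumulant $\kappa_l(P_j)$ does not depend on $j$.
\end{itemize}
Every edge carries an unknown admissible array. Times on different sub-edges are independent, so the travel times of an edge and of a route have laws
\[
P_e:=P_{e,1}*\cdots*P_{e,r},\qquad P_\psi:=\mathop{*}_{e\in\psi}P_e .
\]
Condition (A1) is the smoothness condition of \cite[Section 4.1]{KMS}, together with a bound on the mean. For $d=2$, condition (A2) is the assumption of \cite[Section 4.2]{KMS} that each sub-edge of $e$ has variance $\sigma_e^2/r$. The results quoted in the abstract are those for $d=2$.

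\subsection{The observations}

Let $X_{e,j,i}\sim P_{e,j}$, for $i=1,\dots,n$, all be independent. We observe only the averages, or equivalently the sums
\[
S_{e,j}:=\sum_{i=1}^nX_{e,j,i},\qquad e\in E,\quad j=1,\dots,r .
\]
Throughout, $\Delta:=n/r$. When only one edge is involved we drop the index $e$.

The consistency theorem of \cite{KMS} is stated for observations with means $m_j$ and variance $\sigma^2/n$, under the condition $n=o(r^2)$. For $d=2$, our rescaled averages $rS_j/n$ have means $m_j$ and variance $\sigma^2/\Delta$. In the present normalization that condition therefore reads $n=o(r^3)$.

\subsection{Criteria and regret}

Let $\mathscr L$ be the set of laws $Q$ on $[0,\infty)$ that satisfy
\[
\int e^{st}\,Q(\mathrm dt)\le\exp\{qM(e^s-1)\}\qquad\text{for all }s\ge0 .
\]
This set is weakly compact. It contains every $P_\psi$, because $e^{sx}\le1+x(e^s-1)$ on $[0,1]$. A \emph{criterion} is a weakly continuous function $f:\mathscr L\to\mathbb R$. By uniform integrability, the expected disutility $f_u(Q):=\int u\dd Q$ is a criterion whenever $u$ is continuous and $|u(t)|\le Ae^{At}$ for some $A$. Other examples are the mean plus a multiple of the standard deviation, and the expected shortfall. The minimax regret is
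\[
R_{n,r}(f):=\inf_{\hat\psi}\ \sup\ \E\Big[f(P_{\hat\psi})-\min_{\psi\in\Psi}f(P_\psi)\Big].
\]
The infimum is over all selection rules based on the sums, possibly randomized. The supremum is over admissible arrays on all edges.

\subsection{The high-resolution limit}

For a finite measure $\gamma$ on $[0,1]$, let $Q_\gamma$ be the infinitely divisible law given by
\[
\log\int e^{st}\,Q_\gamma(\mathrm dt)=\int\frac{e^{sx}-1}{x}\,\gamma(\mathrm dx),
\]
where the integrand equals $s$ at $x=0$. Then $\kappa_l(Q_\gamma)=\int x^{l-1}\gamma(\mathrm dx)$. Let $\Gamma$ be the weakly compact set of measures on $[0,1]$ with mass at most $M$. For $\bg=(\gamma_e)\in\Gamma^q$ put $\gamma_\psi:=\sum_{e\in\psi}\gamma_e$. The map $\bg\mapsto Q_{\gamma_\psi}$ takes values in $\mathscr L$ and is weakly continuous.

To the array on edge $e$ we attach the measure
\begin{equation}\label{eq:gamma}
\gamma_e(\mathrm dx):=\sum_{j=1}^rx\,P_{e,j}(\mathrm dx),
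\end{equation}
which belongs to $\Gamma$. It records how much of the mean travel time is due to delays of each size. For large $r$ the law $P_\psi$ is close to $Q_{\gamma_\psi}$; see Lemma~\ref{lem:approx} in Appendix~\ref{app:aux}.

Now consider a planner who is told only the vector
\[
K_k(\bg):=\big(\kappa_l(Q_{\gamma_e}):e\in E,\ 1\le l\le k\big),
\]
and who chooses a probability vector $\pi$ on $\Psi$. Her regret and her minimax regret are
\[
\Lambda(\pi,\bg):=\sum_{\psi}\pi_\psi f(Q_{\gamma_\psi})-\min_\psi f(Q_{\gamma_\psi}),\qquad
V_k(f):=\sup_{y\in K_k(\Gamma^q)}\ \min_\pi\ \max_{\bg:K_k(\bg)=y}\Lambda(\pi,\bg).
\]
This is a minimax regret problem under partial identification, of the type studied in \cite{MAN}.

\section{Inference from the averages}\label{sec:inference}

In this section we give two estimators for a single edge. Neither requires the mean profile to be smoothed.

\subsection{Estimation of the distribution}

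When $\Delta$ is small, a sum $S_j$ rarely contains more than one large delay. As is usual for frequently sampled jump processes, we treat each sum as a single delay. Put
\[
\tilde\gamma:=\frac1n\sum_{j=1}^rS_j\,\delta_{\min\{S_j,1\}},
\]
and let $\hat\gamma$ be $\tilde\gamma$, scaled down to mass $M$ if its mass exceeds $M$. For a signed measure $\gamma$ we use the norm
\[
\|\gamma\|:=|\gamma[0,1]|+\int_0^1|\gamma(x,1]|\dd x ,
\]
which metrizes weak convergence on $\Gamma$.

\begin{proposition}\label{prop:gamma}
For every admissible array, the measure $\gamma$ in \eqref{eq:gamma} satisfies
$\E\|\hat\gamma-\gamma\|\le C(n^{-1/2}+n/r)$.
\end{proposition}

\subsection{Estimation of the cumulants}

Let $\hat\kappa_1:=n^{-1}\sum_jS_j$. For $l\ge2$, divide the sub-edges into blocks $B$ of $l$ consecutive indices, discarding fewer than $l$ of them. With $\omega$ a primitive $l$-th root of unity, put
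\[
Z_B:=\sum_{j\in B}\omega^jS_j,\qquad \hat\kappa_l:=\frac1n\,\mathrm{Re}\sum_BZ_B^{\,l}.
\]
For $l=2$ this is a difference-based variance estimator. For identically distributed variables, the use of roots of unity to extract a cumulant is due to Good \cite{GOOD}. Under (A1) and (A2) the method remains valid up to order $2d+1$. Define
\begin{equation}\label{eq:rates}
\begin{aligned}
\varepsilon_1&:=n^{-1/2},&\varepsilon_k&:=n^{-1/2}+\Big(\frac{n^{k-2}}{r^{k-1}}\Big)^{1/2}\quad(3\le k\le 2d+1),\\
\varepsilon_2&:=n^{-1/2}+r^{-1/2}+\frac n{r^3},\qquad&\varepsilon_\infty&:=n^{-1/2}+\frac nr .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:cumulants}
Let $1\le l\le k\le2d+1$ and $\varepsilon_k\le1$. For every admissible array,
\[
\E\big|\hat\kappa_l-\kappa_l(P_1*\cdots*P_r)\big|\le C\varepsilon_k .
\]
\end{proposition}

\section{Roads that cannot be told apart}\label{sec:lower}

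We now construct roads that have different travel time distributions but produce the same, or nearly the same, data. The last subsection combines these constructions with the estimators above.

\subsection{A lattice model}\label{sec:lattice}

Fix an integer $N\ge1$ and a mesh $0<w<1/N$, and assume $r\ge2M/w$. Let
\[
\mathscr N:=\Big\{\nu\in(0,\infty)^N:\ \sum_{i=1}^Niw\,\nu_i<M\Big\}.
\]
This set is open, bounded and convex. For $\nu\in\mathscr N$, let $P_\nu$ put mass $\nu_i/r$ at $iw$, for $i=1,\dots,N$. The remaining mass, which is at least $1/2$, is put at $0$. In units of $w$, the generating function of $P_\nu$ is
\[
p_\nu(z):=1+\frac{\hat\nu(z)}r,\qquad\text{where}\quad\hat\nu(z):=\sum_{i=1}^N\nu_i(z^i-1).
\]
The map $h\mapsto\hat h$ is a linear bijection from $\mathbb R^N$ onto the polynomials of degree at most $N$ that vanish at $1$. For $k\ge0$ define
\[
W_k:=\Big\{h\in\mathbb R^N:\ \sum_ii^lh_i=0\ \text{ for }1\le l\le k\Big\}.
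\]
Expanding $\hat h(e^s)$ at $s=0$ shows that $h\in W_k$ if and only if $(z-1)^{k+1}$ divides $\hat h$.

Put $\gamma_\nu:=\sum_iiw\nu_i\,\delta_{iw}$. The laws $Q_{\gamma_\nu}$ and $Q_{\gamma_{\nu'}}$ share their first $k$ cumulants exactly when $\nu$ and $\nu'$ are congruent modulo $W_k$. If the vectors $\nu(1),\dots,\nu(r)\in\mathscr N$ are congruent modulo $W_d$, then the laws $P_{\nu(j)}$ share their first $d$ moments, so they form an admissible array. Its measure \eqref{eq:gamma} is $\gamma_{\bar\nu}$, where $\bar\nu=r^{-1}\sum_j\nu(j)$.

\subsection{Hiding the cumulants of order above $2d+1$}

The following proposition is the central construction of the paper.

\begin{proposition}\label{prop:mixture}
Let $O\subseteq\mathscr N$ be open and convex, and let $\nu^0,\dots,\nu^L\in O$ be congruent modulo $W_{2d+1}$. There is a constant $C$ such that, for all $n\ge2$ and $r\ge2M/w$, there exist probability measures $\Pi^0,\dots,\Pi^L$ on $O\cap(\nu^0+W_d)$, a point $\nu^*\in O$, and a number $t\in[n/(n+Cr),1]$ with the following properties.
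\begin{itemize}
\item[(i)] The law $\int P_\nu^{*n}\,\Pi^b(\mathrm d\nu)$ does not depend on $b$.
\item[(ii)] The mean of $\Pi^b$ is $t\nu^b+(1-t)\nu^*$.
\end{itemize}
\end{proposition}

To use it, draw $\nu(1),\dots,\nu(r)$ independently from $\Pi^b$. The resulting array is always admissible. By (i), the joint law of the sums is the same for every $b$. By (ii), the travel time of the edge has a law close to $Q_{\gamma_{\nu^b}}$ when $r$ and $n/r$ are large.

\subsection{Hiding the cumulants of lower order}

For larger $n$, cumulants of order three and higher are lost even on a homogeneous edge. We write $\mathrm{TV}$ for the total variation distance.

\begin{proposition}\label{prop:homog}
Let $k\ge0$, $h\in W_k$ and $\nu,\nu+h\in\mathscr N$. For $n\ge k+1$, $r\ge 2M/w$ and $0\le\theta\le1$,
\[
\mathrm{TV}\big((P_\nu^{*n})^{\otimes r},(P_{\nu+\theta h}^{*n})^{\otimes r}\big)\le C\theta\,(r\Delta^{1-k})^{1/2}.
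\]
\end{proposition}

Finally, the variance can be hidden in the mean profile.

\begin{proposition}\label{prop:mean}
Let $\nu^0,\dots,\nu^L\in\mathscr N$ be congruent modulo $W_1$. Let $r\to\infty$ and $n/r^3\to\infty$. For each $b$ there is a random array that is admissible with probability tending to one, and whose convolution converges weakly, in probability, to $Q_{\gamma_{\nu^b}}$. These arrays can be chosen so that the unconditional law of $(S_1,\dots,S_r)$ does not depend on $b$.
\end{proposition}

\subsection{Performance of the best selection rule}

We can now state the main results, which are proved in Appendix~\ref{app:main}. Define the thresholds
\[
n_1:=\infty,\qquad n_2:=r^3,\qquad n_k:=r^{(k-1)/(k-2)}\quad(3\le k\le2d+1),\qquad n_{2d+2}:=r .
\]

\begin{theorem}\label{thm:limit}
In the model of Section~\ref{sec:model}, let $f$ be a criterion and let $n,r\to\infty$. If $n\ll r$, then $R_{n,r}(f)\to0$. For $1\le k\le2d+1$,
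\[
\limsup R_{n,r}(f)\le V_k(f)\quad\text{if }n\ll n_k,\qquad
\liminf R_{n,r}(f)\ge V_k(f)\quad\text{if }n\gg n_{k+1}.
\]
In particular, $R_{n,r}(f)\to V_k(f)$ if $n_{k+1}\ll n\ll n_k$.
\end{theorem}

For expected disutilities we also obtain the order of the regret, including at the thresholds.

\begin{theorem}\label{thm:rate}
In the model of Section~\ref{sec:model}, let $u$ be continuous and strictly increasing on $[0,\infty)$, with $|u(t)|\le Ae^{At}$. Let $k$ be the degree of $u$ if $u$ is a polynomial of degree at most $2d+1$, and let $k=\infty$ otherwise. With $\varepsilon_k$ as in \eqref{eq:rates}, for all sufficiently large $n$ and $r$,
\[
R_{n,r}(f_u)\ge c\min\{1,\varepsilon_k\}.
\]
If $u$ is also twice continuously differentiable, with $|u''(t)|\le Ae^{At}$, then
\[
R_{n,r}(f_u)\le C\min\{1,\varepsilon_k\}.
\]
\end{theorem}

\section{Route selection examples}\label{sec:examples}

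This section works out what the theorems say in two settings. Both corollaries are proved at the end of Appendix~\ref{app:main}.

\subsection*{General disutility functions}

The first corollary identifies when distribution-based selection is possible at all.

\begin{corollary}\label{cor:consistency}
Let $u$ be continuous and strictly increasing, with $|u(t)|\le Ae^{At}$. Suppose that $u$ is not a polynomial of degree at most $2d+1$. As $n,r\to\infty$, the following are equivalent:
\begin{itemize}
\item[(a)] $n=o(r)$;
\item[(b)] the law $P_e$ can be estimated consistently in the L\'evy metric, uniformly over admissible arrays;
\item[(c)] $R_{n,r}(f_u)\to0$.
\end{itemize}
\end{corollary}

Suppose that such a $u$ also satisfies the smoothness condition of Theorem~\ref{thm:rate}. At a given resolution the regret is then smallest when $n$ is of order $r^{2/3}$, where it is of order $r^{-1/3}$. Putting many more vehicles into each average increases the minimax regret.

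\subsection*{Two parallel roads}

For the simplest network the limit in Theorem~\ref{thm:limit} has an explicit form. Two common risk-averse criteria are the exponential certainty equivalent and the expected shortfall. For $s>0$ and $0<\alpha<1$ they are
\[
\mathrm{CE}_s(Q):=\frac1s\log\int e^{st}Q(\mathrm dt),\qquad
\mathrm{ES}_\alpha(Q):=\min_{\tau}\Big\{\tau+\frac1{1-\alpha}\int(t-\tau)_+\,Q(\mathrm dt)\Big\}.
\]

\begin{corollary}\label{cor:two}
Let $G$ consist of two parallel edges, and let $k\ge1$. Then
\[
V_k(f)=\tfrac12\max\big\{f(Q_\gamma)-f(Q_{\gamma'}):\ \gamma,\gamma'\in\Gamma,\ \kappa_l(Q_\gamma)=\kappa_l(Q_{\gamma'})\text{ for }l\le k\big\}.
\]
Moreover, $V_k(\mathrm{ES}_\alpha)>0$, and
\[
V_k(\mathrm{CE}_s)=M\min_{\deg p\le k-1}\ \max_{0\le x\le1}\Big|\frac{e^{sx}-1}{sx}-p(x)\Big|>0 .
\]
\end{corollary}

For instance, take $d=2$ and $r\ll n\ll r^{4/3}$. The minimax regret for $\mathrm{CE}_s$ then converges to $M$ times the error of the best quartic approximation of $(e^{sx}-1)/(sx)$ on $[0,1]$.

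\section{Discussion and concluding remarks}\label{sec:disc}

In our version of the model of \cite{KMS}, the analysis of means and variances can be extended by three more cumulants, each at the price of a higher resolution. To go further one needs far more sub-edges than vehicles per average. Theorem~\ref{thm:rate} with a quadratic $u$ also shows that the condition under which \cite{KMS} estimates the variance, $n=o(r^3)$ in our normalization, cannot be relaxed.

The loss is caused by the averaging. If the individual times were kept, then $n^{-1}\sum_{j,i}X_{j,i}\delta_{X_{j,i}}$ would be an unbiased estimator of \eqref{eq:gamma}, with error $O(n^{-1/2})$ at every resolution. Assuming that finitely many further cumulants are constant only moves the barrier, by two orders for each cumulant.

The results have several limitations. The lower bounds carry over to any larger class of laws, but the upper bounds use independence and boundedness. The barrier at $2d+1$ uses higher cumulants that vary irregularly along an edge, and we have not determined what happens when the entire law varies smoothly. Quantiles are not continuous on $\mathscr L$, so Theorem~\ref{thm:limit} covers the expected shortfall but not the quantile itself. Finally, the exact limit of the regret at the thresholds remains open, in particular when $n/r$ tends to a positive constant.

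\appendix
\section{Auxiliary results}\label{app:aux}

This appendix contains an approximation lemma and the proofs of the five propositions.

\begin{lemma}\label{lem:approx}
Let $u$ be twice continuously differentiable on $[0,\infty)$, with $|u''(t)|\le Ae^{At}$.
\begin{itemize}
\item[(a)] For admissible arrays and $\gamma_e$ as in \eqref{eq:gamma}, we have $|f_u(P_\psi)-f_u(Q_{\gamma_\psi})|\le C/r$. Moreover, for every criterion $f$, the difference $f(P_\psi)-f(Q_{\gamma_\psi})$ tends to zero uniformly as $r\to\infty$. The same holds for the L\'evy distance between the two laws, and for a single edge in place of $\psi$.
\item[(b)] If $\gamma$ and $\gamma'$ have mass at most $qM$ and both integrate $1/x$, then $|f_u(Q_\gamma)-f_u(Q_{\gamma'})|\le C\|\gamma-\gamma'\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The law $Q_{\gamma_\psi}$ is obtained from $P_\psi$ by replacing each sub-edge time $X$ by $X_1+\dots+X_J$. Here the $X_i$ are independent copies of $X$, and $J$ is an independent Poisson variable with mean one. Make these replacements one at a time. At each step the sum $T$ of the other terms has a law in $\mathscr L$. Hence $v(x):=\E u(T+x)$ satisfies $|v''(x)|\le Ce^{Ax}$. From
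\[
|v(x+y)-v(x)-v(y)+v(0)|\le xy\max_{[0,x+y]}|v''|
\]
we obtain, by induction on $J$,
\[
\Big|v\Big(\sum_{i\le J}X_i\Big)-v(0)-\sum_{i\le J}\big(v(X_i)-v(0)\big)\Big|\le Ce^{AJ}\sum_{i<i'\le J}X_iX_{i'} .
\]
Take expectations and use $\E J=1$. One replacement changes the expected disutility by at most $C(\E X)^2\le C/r^2$, and there are at most $qr$ replacements.

For the remaining claims, take any sequence of admissible arrays with $r\to\infty$. By compactness, every subsequence has a further subsequence along which $P_\psi$ and $Q_{\gamma_\psi}$ both converge in $\mathscr L$. The first claim, applied to sines and cosines, shows that the two limits coincide. Nothing changes for a single edge.

(b) Put $\gamma_s:=\gamma+s(\gamma'-\gamma)$. The law $Q_{\gamma_s}$ is compound Poisson, with finite L\'evy measure $x^{-1}\gamma_s(\mathrm dx)$. Differentiating its exponential series gives
\[
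\frac{\mathrm d}{\mathrm ds}f_u(Q_{\gamma_s})=\int\phi_s\dd(\gamma'-\gamma),\qquad
\phi_s(x):=\int\!\!\int_0^1u'(t+yx)\dd y\;Q_{\gamma_s}(\mathrm dt).
\]
Since $Q_{\gamma_s}\in\mathscr L$, both $|\phi_s(0)|$ and $\max_{[0,1]}|\phi_s'|$ are at most $C$. Integration by parts now bounds the derivative by $C\|\gamma'-\gamma\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
The mass of $\tilde\gamma$ is unbiased for the mass of $\gamma$. For $0\le x<1$, exchangeability gives
\[
\E\tilde\gamma(x,1]-\gamma(x,1]=\sum_j\E\big[X_{j,1}\mathbf 1\{X_{j,1}\le x<S_j\}\big]\ge0 .
\]
The integral of this expression over $x$ is at most $\sum_j\E[X_{j,1}(S_j-X_{j,1})]\le M^2\Delta$. Since $\E X_{j,1}^2\le M/r$, the variance of the $\tilde\gamma$-measure of any set is at most
\[
n^{-2}\sum_j\E S_j^2\le(M+M^2\Delta)/n .
\]
As $2(\Delta/n)^{1/2}\le\Delta+1/n$, it follows that $\E\|\tilde\gamma-\gamma\|\le C(n^{-1/2}+\Delta)$. Finally,
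\[
\|\hat\gamma-\tilde\gamma\|\le2(\tilde\gamma[0,1]-M)_+\le2\|\tilde\gamma-\gamma\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cumulants}]
The estimator $\hat\kappa_1$ is unbiased with variance at most $M/n$, so let $l\ge2$. Every moment of $P_j$ of positive order is at most $M/r$. Consequently, for each fixed $a\ge1$,
\begin{equation}\label{eq:small}
\kappa_a(P_j)=\int x^a\dd P_j+O(r^{-2}),\qquad|\kappa_a(P_j)|\le C/r .
\end{equation}

Fix a block $B$. Near $s=0$ we have $\log\E e^{sZ_B}=\sum_a\lambda_as^a/a!$, where
\[
\lambda_a=n\sum_{j\in B}\omega^{ja}\kappa_a(P_j).
\]
By \eqref{eq:small}, $|\lambda_a|\le C\Delta$. By (A2), $\lambda_a=0$ for $2\le a\le\min\{d,l-1\}$. Write $\xi_B:=\lambda_1=\Delta\sum_{j\in B}\omega^jm_j$. Since $\sum_{j\in B}\omega^j=0$, condition (A1) gives
\begin{equation}\label{eq:xi}
\sum_B|\xi_B|^2\le C\,\Xi,\qquad\text{where}\quad\Xi:=\Delta^2/r .
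\end{equation}

Let $2\le a\le l$. The moment $\E(Z_B-\xi_B)^a$ is a sum over the partitions of $\{1,\dots,a\}$ without singletons, in which a partition contributes the product of $\lambda_{|I|}$ over its parts $I$. Because $a\le2d+1$, a partition with two or more parts has a part of size at most $\min\{d,l-1\}$, and so contributes zero. Hence $\E(Z_B-\xi_B)^a=\lambda_a$, and
\[
\E Z_B^{\,l}=n\sum_{j\in B}\kappa_l(P_j)+\xi_B^{\,l}+\sum_{a=1}^{l-2}\binom la\xi_B^{\,a}\lambda_{l-a}.
\]
The partition formula and \eqref{eq:small} also give $\E(S_j-\E S_j)^{2l}\le C(\Delta+\Delta^l)$. Therefore
\[
\E|Z_B|^{2l}\le C\big(\Delta+\Delta^l+|\xi_B|^{2l}\big).
\]

The blocks are independent, and the discarded sub-edges contribute $O(1/r)$ to the target. By \eqref{eq:xi}, we have $\sum_B|\xi_B|^a\le C\,\Xi^{a/2}$ for $a\ge2$. Together with the Cauchy--Schwarz inequality, this gives $\sum_B|\xi_B|^a\le Cr^{1/2}\,\Xi^{a/2}$ for $a\ge1$. Adding the bias and the standard deviation, we find
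\[
\E\Big|\hat\kappa_l-\sum_j\kappa_l(P_j)\Big|\le
C\bigg\{\Big(\frac{1+\Delta^{l-1}}n\Big)^{1/2}+\frac1r+\frac{\Xi^{l/2}}n+\sum_{a=1}^{l-2}\Big(\frac{\Xi^a}r\Big)^{1/2}\bigg\}.
\]

Since $\Delta^{k-1}/n=n^{k-2}/r^{k-1}$, we have $(\Delta^a/n)^{1/2}\le\varepsilon_k$ for $0\le a\le k-1$. This bounds the first two terms, because $1/r\le(\Delta/n)^{1/2}$. If $k=2$, the third term equals $n/r^3$ and the sum is empty. If $k\ge3$, then $\varepsilon_k\le1$ implies $\Delta\le r$, and so $\Xi\le\Delta$. The third term is then at most $(\Delta^{l-1}/n)^{1/2}$, and the $a$-th term of the sum is at most $(\Delta^{a+1}/n)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
If all the $\nu^b$ coincide, take point masses and $t=1$. Otherwise $W_{2d+1}\ne\{0\}$, so $N\ge2d+2$. For $0\le a\le N-d-1$, define $g_a\in W_d$ by $\hat g_a(z)=z^a(z-1)^{d+1}$. We regard $F(\nu):=p_\nu^n$, the generating function of $P_\nu^{*n}$, as a polynomial-valued function of $\nu$. The derivative in direction $g$ is denoted by $\partial_g$.

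\smallskip\noindent\emph{Step 1: a differential equation.}
Fix $b\ge1$ and put $h:=\nu^b-\nu^0$. Then $\hat h=(z-1)^{2d+2}y$ for a polynomial $y$ of degree at most $N-2d-2$. We can therefore write
\[
y(z)\,p_\nu(z)=\sum_{i=0}^{2(N-d-1)}\beta_i(\nu)z^i .
\]
Each $\beta_i$ is an affine function of $\nu$, with coefficients bounded uniformly in $r$. With $i':=\lfloor i/2\rfloor$ and $i'':=\lceil i/2\rceil$, it follows that
\[
\hat h\,p_\nu=\sum_i\beta_i(\nu)\,\hat g_{i'}\,\hat g_{i''}.
\]
Direct differentiation gives
\[
\partial_hF=\frac nr\,\hat h\,p_\nu^{n-1},\qquad
\partial_{g_{i'}}\partial_{g_{i''}}F=\frac{n(n-1)}{r^2}\,\hat g_{i'}\hat g_{i''}\,p_\nu^{n-2}.
\]
Combining the last two displays yields
\begin{equation}\label{eq:pde}
\partial_hF=\frac r{n-1}\,\mathscr AF,\qquad\text{where}\quad\mathscr A:=\sum_i\beta_i(\nu)\,\partial_{g_{i'}}\partial_{g_{i''}} .
\end{equation}
All directions in \eqref{eq:pde} lie in $W_d$, and $\mathscr A$ annihilates affine functions.

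\smallskip\noindent\emph{Step 2: integration by parts.}
From here on, integrals in $\nu$ are taken with respect to Lebesgue measure on $\nu^0+W_d$. Let $\rho$ be a smooth, compactly supported probability density on $W_d$ with mean zero. Choose its support so small that its translate by any point of the convex hull of $\nu^0,\dots,\nu^L$ lies in $O$. Put $\rho^b(\nu):=\rho(\nu-\nu^b)$ and
\[
\eta^b(\nu):=\int_0^1\sum_i\partial_{g_{i'}}\partial_{g_{i''}}\big[\beta_i(\nu)\,\rho(\nu-\nu^0-sh)\big]\dd s .
\]
Set $\eta^0:=0$. By \eqref{eq:pde} and two integrations by parts,
\begin{equation}\label{eq:balance}
\int F\rho^b-\int F\rho^0=\int_0^1\!\!\int\partial_hF(\nu)\,\rho(\nu-\nu^0-sh)\dd\nu\dd s=\frac r{n-1}\int F\eta^b .
\end{equation}
The same integrations by parts show that $\int\phi\,\eta^b=0$ for every affine function $\phi$. The function $\eta^b$ has compact support in $O$, and $\int|\eta^b|\le C$.

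\smallskip\noindent\emph{Step 3: restoring positivity.}
Let $\bar\eta:=\sum_b|\eta^b|$ and $t:=\big(1+\frac r{n-1}\int\bar\eta\big)^{-1}$. Then $n/(n+Cr)\le t\le 1$. Define $\Pi^b$ by the density
\[
t\Big(\rho^b+\frac r{n-1}\,(\bar\eta-\eta^b)\Big).
\]
This function is nonnegative, and it integrates to one because $\int\eta^b=0$. By \eqref{eq:balance},
\[
\int F\dd\Pi^b=t\int F\Big(\rho^0+\frac r{n-1}\,\bar\eta\Big),
\]
which proves (i). Since $\int\nu\,\eta^b(\nu)\dd\nu=0$, property (ii) holds with $\nu^*$ the barycenter of $\bar\eta$. This point lies in $O$ by convexity. If $\bar\eta=0$, then $t=1$ and $\nu^*$ can be any point of $O$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:homog}]
We bound the Fisher information for $\theta$ by writing the score as a conditional expectation of degenerate $U$-statistics \cite{HOEF}. Put $s:=k+1$ and $p:=p_{\nu+\theta h}$. All $N+1$ coefficients of $p$ are at least $c/r$, uniformly in $\theta\in[0,1]$. Write $\hat h=(z-1)^sy$. Then
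\[
\frac{\partial}{\partial\theta}\,p^n=\Delta\,(z-1)^s\,(y\,p^{s-1})\,p^{n-s}.
\]
The polynomial $y\,p^{s-1}$ has degree at most $s(N-1)$. The sum of the absolute values of its coefficients is at most the corresponding sum for $y$. Put $e_a(z):=z^a(z-1)$ for $0\le a\le N-1$. It follows that $\partial p^n/\partial\theta$ is a linear combination of polynomials $e_{a_1}\cdots e_{a_s}p^{n-s}$, with coefficients whose absolute values sum to at most $C\Delta$.

Let $Y_1,\dots,Y_n$ be independent with generating function $p$, and let $Y:=\sum_iY_i$. Let $\chi_a(i)$ be the ratio of the $i$-th coefficient of $e_a$ to that of $p$. Then
\[
\E\big[\chi_a(Y_1)z^{Y_1}\big]=e_a(z),\qquad\E\chi_a(Y_1)=0,\qquad\E\chi_a(Y_1)^2\le Cr .
\]
For given $a_1,\dots,a_s$, define
\[
H:=\binom ns^{-1}\sum_{i_1<\dots<i_s}\chi_{a_1}(Y_{i_1})\cdots\chi_{a_s}(Y_{i_s}).
\]
The terms of this sum are orthogonal, so $\E H^2\le(Cr)^s/\binom ns\le C\Delta^{-s}$. Moreover,
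\[
\E\big[Hz^Y\big]=e_{a_1}\cdots e_{a_s}p^{n-s}.
\]
The score of $Y$ is therefore the same linear combination of the variables $\E[H\mid Y]$. By Jensen's inequality and the triangle inequality, its second moment is at most $C\Delta^{2-s}=C\Delta^{1-k}$.

The Fisher information of $r$ independent copies of $Y$ thus satisfies $I(\theta)\le Cr\Delta^{1-k}$. By the Cauchy--Schwarz inequality, the total variation distance is at most $\frac12\int_0^\theta I(\theta')^{1/2}\dd\theta'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
The number $m:=\sum_iiw\nu_i^b<M$ does not depend on $b$. Let the variables $Y_j^b$ be independent, with $Y_j^b+\Delta m\sim P_{\nu^b}^{*n}$. They are centered, and their variances are at most $M\Delta$. Under hypothesis $b$, put
\[
\zeta_j:=\Delta^{-1}\sum_{b'\ne b}Y_j^{b'},
\]
and let $P_j$ be $P_{\nu^b}$ shifted by $(r^{-1/2}+\zeta_j)/r$. Unconditionally, the sums $S_j$ are independent and distributed as $\Delta(m+r^{-1/2})+\sum_{b'=0}^LY_j^{b'}$. This law does not depend on $b$.

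We have $\E[r\sum_j\zeta_j^2]\le LMr^3/n\to0$. Hence $r\sum_j\zeta_j^2\le\min\{1,C_0^2/4\}$ with probability tending to one. On this event every shift lies in $[0,2r^{-3/2}]$. For large $r$, the laws $P_j$ are then supported in $[0,1]$, and $m_j=m+r^{-1/2}+\zeta_j$ satisfies (A1). Shifts do not affect (A2). The convolution of the array is $P_{\nu^b}^{*r}$ shifted by at most $2r^{-1/2}$, and $P_{\nu^b}^{*r}$ converges to $Q_{\gamma_{\nu^b}}$ by Lemma~\ref{lem:approx}(a).
\end{proof}

\section{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The criterion $f$ is bounded, and $\Lambda$ is uniformly continuous. By Lemma~\ref{lem:approx}(a), we may replace $f(P_\psi)$ by $f(Q_{\gamma_\psi})$ at a uniform cost of $o(1)$.

\smallskip\noindent\emph{Upper bounds.}
If $n\ll r$, select a route that minimizes $f(Q_{\hat\gamma_\psi})$. Its regret tends to zero uniformly, by Proposition~\ref{prop:gamma}.

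If $n\ll n_k$, then $\varepsilon_k\to0$. By Proposition~\ref{prop:cumulants} and \eqref{eq:small}, the vector $\hat y$ of estimated cumulants satisfies $\E|\hat y-K_k(\bg)|\to0$ uniformly. Fix $\delta>0$. For each $y\in K_k(\Gamma^q)$, let $\pi_y$ attain the minimum in the definition of $V_k(f)$. By compactness of $\Gamma^q$ there is $\tau_y>0$ such that
\[
\Lambda(\pi_y,\bg)\le V_k(f)+\delta\qquad\text{whenever }|K_k(\bg)-y|\le3\tau_y .
\]
Finitely many open balls, with centers $y_i$ and radii $\tau_{y_i}$, cover $K_k(\Gamma^q)$. Draw the route from $\pi_{y_i}$, where $i$ is the first index with $|\hat y-y_i|\le2\tau_{y_i}$. If there is no such index, choose any route. On the event $|\hat y-K_k(\bg)|\le\min_i\tau_{y_i}$, such an index exists and $\Lambda(\pi_{y_i},\bg)\le V_k(f)+\delta$. The probability of this event tends to one uniformly, and $\delta$ is arbitrary.

\smallskip\noindent\emph{Lower bounds.}
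Fix $\delta>0$. Choose $y$ such that for every $\pi$ some $\bg$ with $K_k(\bg)=y$ has $\Lambda(\pi,\bg)>V_k(f)-\delta$. The set of probability vectors is compact. Hence there are finitely many $\bg^0,\dots,\bg^L$, with a common value of $K_k$, such that
\begin{equation}\label{eq:finite}
\min_\pi\max_b\Lambda(\pi,\bg^b)>V_k(f)-\delta .
\end{equation}

We next move these measures to a lattice. Let $w:=1/(N+1)$. To each $\gamma_e^b$ apply the Markov kernel that sends $x$ to $w(1+\mathrm{Bin}(N-1,x))$. Multiply the result by $1-1/N$, and add the uniform measure on $\{w,\dots,Nw\}$ with total mass $M/(2N)$. The new measure is $\gamma_{\nu_e^b}$ for some $\nu_e^b\in\mathscr N$. The $a$-th moment of the kernel is a polynomial in $x$ of degree at most $a$, so equality of the moments of orders $0,\dots,k-1$ is preserved. Thus $\nu_e^0,\dots,\nu_e^L$ are congruent modulo $W_k$. The new measures converge weakly to the old ones as $N\to\infty$. We fix $N$ so large that \eqref{eq:finite} still holds, and now write $\bg^b$ for the new measures.

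Under hypothesis $b$, choose the arrays independently across edges, as follows.
\begin{itemize}
\item[$\circ$] If $k=2d+1$, draw the parameters of the sub-edges independently from the measure $\Pi^b$ of Proposition~\ref{prop:mixture}, applied to $\nu_e^0,\dots,\nu_e^L$ with $O=\mathscr N$. Since $n\gg r$, we have $t\to1$. As $\mathscr N$ is bounded, the average parameter converges in probability to $\nu_e^b$.
\item[$\circ$] If $2\le k\le2d$, give every sub-edge the law $P_{\nu_e^b}$. The condition $n\gg n_{k+1}$ says that $r\Delta^{1-k}\to0$, so the bound in Proposition~\ref{prop:homog} tends to zero.
\item[$\circ$] If $k=1$, use the arrays of Proposition~\ref{prop:mean}.
\end{itemize}
In each case the arrays are admissible with probability tending to one, and $f(P_\psi)\to f(Q_{\gamma_\psi^b})$ in probability. Furthermore, the unconditional laws of the data under the $L+1$ hypotheses are within $o(1)$ of each other in total variation.

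Take any selection rule, and let $\pi$ be the distribution of its output under hypothesis $0$. Its worst-case regret is at least its average regret under hypothesis $b$, restricted to admissible arrays. This average is $\Lambda(\pi,\bg^b)+o(1)$, uniformly over rules. Now apply \eqref{eq:finite} and let $\delta\to0$.
\end{proof}

Two further lemmas are needed for Theorem~\ref{thm:rate}. In both, $u$ is continuous and strictly increasing, with $|u(t)|\le Ae^{At}$.

\begin{lemma}\label{lem:reduction}
Let $r\ge M$, $\epsilon>0$ and $v\in[u(0),u(M)]$. Consider two random arrays for one edge, whose unconditional data laws are within $1/2$ in total variation. Suppose that, with probability at least $7/8$, the first is admissible and satisfies $f_u(P_e)\le v-\epsilon$. Suppose that, with probability at least $7/8$, the second is admissible and satisfies $f_u(P_e)\ge v+\epsilon$. Then $R_{n,r}(f_u)\ge\epsilon/8$.
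\end{lemma}

\begin{proof}
Take distinct routes $\psi$ and $\psi''$. Let $\psi'$ follow their common initial part, then follow $\psi''$ until it next meets $\psi$, and follow $\psi$ from there on. The union of $\psi$ and $\psi'$ contains no third route. Choose $e\in\psi\setminus\psi'$ and $e'\in\psi'\setminus\psi$.

Put the random array on $e$. Give every other edge a deterministic travel time, spread equally over its sub-edges. This time is $u^{-1}(v)$ on $e'$, zero on the rest of $\psi\cup\psi'$, and $M$ elsewhere. Then $\psi$ has disutility $f_u(P_e)$ and $\psi'$ has disutility $v$. Every other route has disutility at least $u(M)\ge v$.

For any rule, the probability of not selecting $\psi$ under the first array and the probability of selecting $\psi$ under the second add up to at least $1/2$. One of the two is at least $1/4$. For that array, with probability at least $1/8$, the array is admissible and the regret is at least $\epsilon$.
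\end{proof}

\begin{lemma}\label{lem:direction}
Let $k\ge0$, and suppose that $u$ is not a polynomial of degree at most $k$. There are $N$ and $w$, an open convex set $O\subseteq\mathscr N$, and points $\nu^0,\nu^0+h\in O$ with $h\in W_k$, such that the following holds. For all large $r$, the function $U_r(\nu):=f_u(P_\nu^{*r})$ satisfies $\partial_hU_r\ge c$ and $U_r\le u(M)$ on $O$.
\end{lemma}

\begin{proof}
Let $N:=k+1$, and let $v_w$ be the $(k+1)$-th forward difference of $u$ with step $w$. There is a $w<1/N$ of the form $2^{-i}$ for which $v_w$ does not vanish identically on $w\mathbb N_0$. Otherwise $u$ would agree on each of these nested grids with a polynomial of degree at most $k$. The polynomials would coincide, and $u$ would equal them by continuity. Fix such a $w$.

Let $J$ be Poisson with mean $\lambda$. The function
\[
\lambda\mapsto\E v_w(wJ)=e^{-\lambda}\sum_{j\ge0}v_w(jw)\frac{\lambda^j}{j!}
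\]
is entire and not identically zero. We can therefore fix a small $\lambda>0$ with $\E v_w(wJ)\ne0$, $\E u(wJ)<u(M)$ and $w\lambda<M$.

Take $\hat h=(z-1)^{k+1}$. Since $\partial_hp_\nu^r=\hat h\,p_\nu^{r-1}$, we have $\partial_hU_r(\nu)=\int v_w\dd P_\nu^{*(r-1)}$. As $r\to\infty$ and $\nu\to(\lambda,0,\dots,0)$ within $\mathscr N$, both $P_\nu^{*(r-1)}$ and $P_\nu^{*r}$ converge in $\mathscr L$ to the law of $wJ$. Let $O$ be the intersection of $\mathscr N$ with a sufficiently small open ball around $(\lambda,0,\dots,0)$. Choose any $\nu^0\in O$, and multiply $h$ by a small constant of the appropriate sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bound.}
Since $f_u$ is bounded, we may assume $\varepsilon_k\le1$. Select the route with the smallest estimated disutility. The regret is at most twice the largest estimation error over the finitely many routes.

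If $k\le2d+1$, then $f_u(P_\psi)$ is a fixed polynomial in the cumulants $\kappa_l(P_e)$ with $l\le k$. These lie in a fixed bounded interval. Truncate the estimators of Proposition~\ref{prop:cumulants} to that interval and substitute them. The expected error is at most $C\varepsilon_k$.

If $k=\infty$, use $f_u(Q_{\hat\gamma_\psi})$. The measures $\hat\gamma_\psi$ and $\gamma_\psi$ both integrate $1/x$. Lemma~\ref{lem:approx} and Proposition~\ref{prop:gamma} bound the expected error by $C(1/r+n^{-1/2}+n/r)\le C\varepsilon_\infty$.

\smallskip
For the lower bound we treat the terms of $\varepsilon_k$ separately.

\smallskip\noindent\emph{The square-root terms.}
Let $1\le l\le\min\{k,2d+1\}$. Then $u$ is not a polynomial of degree at most $l-1$. Apply Lemma~\ref{lem:direction} with $l-1$ in place of $k$, and put
\[
\theta:=c_1\min\big\{1,(n^{l-2}/r^{l-1})^{1/2}\big\}.
\]
Consider the homogeneous arrays with parameters $\nu^0$ and $\nu^0+\theta h$. For a small constant $c_1$, Proposition~\ref{prop:homog} shows that their data laws are within $1/2$ in total variation. Their disutilities lie in $[u(0),u(M)]$ and differ by at least $c\theta$. Lemma~\ref{lem:reduction}, with $v$ the midpoint, gives $R_{n,r}(f_u)\ge c\theta$. Taking $l=1$, and also $l=k$ if $k$ is finite, accounts for all square-root terms in \eqref{eq:rates}.

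\smallskip\noindent\emph{The term $n/r$ for $k=\infty$.}
By the previous step we may assume $\Delta\ge n^{-1/2}$, that is, $\Delta\ge r^{-1/3}$. Apply Lemma~\ref{lem:direction} with $2d+1$ in place of $k$. Then apply Proposition~\ref{prop:mixture} to $O$, $\nu^0$ and $\nu^1:=\nu^0+h$. The means $\mu^0,\mu^1$ of $\Pi^0,\Pi^1$ lie in $O$ and differ by $th$. Hence
\begin{equation}\label{eq:gap}
U_r(\mu^1)-U_r(\mu^0)\ge ct\ge c\min\{1,\Delta\}.
\end{equation}

Draw $\nu(1),\dots,\nu(r)$ independently from $\Pi^b$. The array is admissible, and the data laws for $b=0$ and $b=1$ are equal. The disutility $f_u(P_{\nu(1)}*\cdots*P_{\nu(r)})$ is affine in each $\nu(j)$, so its mean is $U_r(\mu^b)$. Changing one $\nu(j)$ moves a mass of at most $C/r$ within $[0,1]$, and so changes the disutility by at most $C/r$. By the Efron--Stein inequality, the variance of the disutility is at most $C/r$.

The gap \eqref{eq:gap} is at least $cr^{-1/3}$. For large $r$, Chebyshev's inequality therefore places the disutility within a quarter of the gap of its mean, with probability at least $7/8$. Lemma~\ref{lem:reduction} gives $R_{n,r}(f_u)\ge c\min\{1,\Delta\}$.

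\smallskip\noindent\emph{The term $n/r^3$ for $k=2$.}
We may assume $n/r^3\ge r^{-1/2}$. Let $u_2>0$ be the leading coefficient of $u$. Put $\theta:=c_1\min\{1,n/r^3\}$, with $c_1\le M/2$ a small constant. In the second array of Lemma~\ref{lem:reduction}, let each sub-edge time be distributed as
\[
\frac{M/2-\theta}r+\frac12\,\mathrm{Bin}\Big(1,\frac{2\theta}r\Big).
\]
For large $r$ this array is admissible, and the edge has mean $M/2$ and variance $\sigma^2\in[\theta/4,\theta/2]$. Its disutility is at least $u(M/2)+u_2\theta/4$.

For the first array, draw sums $S_1,\dots,S_r$ from the second array, and let $P_j$ be the point mass at $S_j/n$. The two data laws are then equal, and (A2) holds trivially. The numbers $m_j=S_j/\Delta$ satisfy
\[
\E\Big[r\sum_j(m_j-M/2)^2\Big]=\frac{r^3\sigma^2}n\le\frac{c_1}2 .
\]
For small $c_1$, the expression in brackets is at most $\min\{C_0^2,M^2\}/4$ with probability at least $15/16$, and then (A1) holds.

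Given the draw, the travel time of the edge is the constant $\sum_jS_j/n$. This constant has mean $M/2$ and variance at most $\theta/n$. Since $n\theta\ge c_1r^2$, its standard deviation is $o(\theta)$ as $r\to\infty$. For large $r$, the disutility is therefore at most $u(M/2)+u_2\theta/8$ with probability at least $15/16$. Apply Lemma~\ref{lem:reduction} with $\epsilon=u_2\theta/16$ and $v=u(M/2)+3\epsilon$, which is at most $u(M)$ for small $c_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistency}]
If (a) holds, then $Q_{\hat\gamma_e}$ is uniformly consistent, by Proposition~\ref{prop:gamma} and Lemma~\ref{lem:approx}(a).

Suppose that (b) holds. The possible laws $P_e$ lie in the compact set defined like $\mathscr L$, with $1$ in place of $q$. Projecting onto this set preserves consistency. On products of this set, $f_u$ of the convolution along a route is uniformly continuous. The plug-in rule therefore gives (c).

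Finally, (c) implies (a) by the lower bound of Theorem~\ref{thm:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $D$ denote the maximum in the statement. Given the cumulants, let $a_i$ and $b_i$ be the smallest and largest possible values of $f$ on edge $i$. Put $x:=b_1-a_2$ and $y:=b_2-a_1$, so that $x+y\le2D$. Choosing edge $1$ with probability $\pi$ has worst-case regret $\max\{\pi x_+,(1-\pi)y_+\}$. The minimum over $\pi$ is zero unless $x,y>0$, in which case it equals
\[
\frac{xy}{x+y}\le\frac{x+y}4\le\frac D2 .
\]
Equality holds when both edges have the cumulants at which $D$ is attained.

Next, $\mathrm{CE}_s(Q_\gamma)=\int\phi\dd\gamma$ with $\phi(x)=(e^{sx}-1)/(sx)$. We use the duality between moment matching and polynomial approximation, as in \cite{LNS}. Let $\delta>0$ be the uniform distance on $[0,1]$ from $\phi$ to the polynomials of degree at most $k-1$. Subtracting a best approximation from $\phi$ shows that $D\le2M\delta$. By the Hahn--Banach and Riesz theorems, there is a signed measure of total variation norm $2M$ that annihilates these polynomials and integrates $\phi$ to $2M\delta$. Its positive and negative parts each have mass $M$, so $D=2M\delta$.

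For the expected shortfall, take $N=k+1$ and write $|\nu|:=\sum_i\nu_i$. Choose $\nu\in(0,\infty)^N$ with
\[
e^{-|\nu|}<\alpha<(1+\nu_1)e^{-|\nu|},
\]
and then $w<1/N$ so small that $\nu\in\mathscr N$. In a neighborhood of this $\nu$, the $\alpha$-quantile of $Q_{\gamma_\nu}$ is $w$. The minimum defining $\mathrm{ES}_\alpha$ is attained at that quantile, so
\[
\mathrm{ES}_\alpha(Q_{\gamma_\nu})=w+\frac{\kappa_1(Q_{\gamma_\nu})-w+we^{-|\nu|}}{1-\alpha}.
\]
Move $\nu$ in the direction $h$ with $\hat h=(z-1)^{k+1}$. This preserves the first $k$ cumulants. It changes $|\nu|$, because $\sum_ih_i=-\hat h(0)\ne0$. Hence $D>0$.
\end{proof}

\end{document}
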